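# The Exact Trade-Off Between Cases and Grossdigits in Rational Formulas for Negative Curvature Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that compute a negative curvature direction select it from a list of formulas, according to which pivots are positive, negative or zero. The infinite unit *grossone* has been proposed as a means of simplifying such case distinctions. We determine how short the list can be. We work in exact arithmetic, with formulas made of at most $D$ powers of grossone whose vector coefficients are rational functions of the Hessian and the gradient. To serve every $n\times n$ Hessian with a negative eigenvalue and nullity at most $\nu$, where $0\le\nu<n$, the least number of formulas is
$$\max\Big\{n,\ \Big\lceil \frac{(\nu+1)(2n-\nu)}{2D}\Big\rceil\Big\}.$$
Ordinary arithmetic is the case $D=1$. If the Hessian is known to be nonsingular, or the Krylov space of the gradient is known to be the whole space, the least number is $n$ for every $D$. The main step is a lower bound, obtained from Bézout's theorem over a field with several infinitesimal units.

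## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and nonconvex, and consider the problem $\min f(x)$. To reach points that satisfy second-order necessary conditions, an algorithm can move along directions of negative curvature of the Hessian [1,2]. In truncated Newton methods, these directions are extracted from the Krylov process that solves Newton's equation. This has been done by repeating the process [3], by storing its basis [4], and by using planar steps [5] or block pivots [6].

The planar approach leads to many subcases. De Leone, Fasano, Roma and Sergeyev [7], building on [8], simplify it by running the conjugate gradient (CG) method with the infinite unit ①, called grossone [9]. Their direction is attached to one of $n$ indices. Their analysis assumes that the limit Hessians are nonsingular and that the Krylov process performs $n$ steps.

This suggests a question. *How many cases must a method distinguish, and how many of them can grossone remove?* We count one case for each formula that the method may return, and we place no restriction on the tests that select the formula.

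Counting branches in this way goes back to Smale [10], whose lower bounds are topological. A topological obstruction to selecting an approximate least eigenvector continuously appears in [11]. For our problem, however, bounds based on continuity alone cannot exceed $n$ (Observation 5.2). The closest upper bounds we know come from real algebraic geometry. Schmüdgen [12] and Cimprič [13] describe positive semidefiniteness by finitely many inequalities $y(A)^TAy(A)\ge0$ with polynomial $y$. Huang [14] gives an explicit description with $\sum_{i=1}^n\prod_{k=n+1-i}^n k(k+1)/2$ inequalities. These descriptions involve neither a bound on the nullity nor infinitesimals.

Our results hold in exact arithmetic, for formulas that are rational in the data. They can be summarized as follows:

- In ordinary arithmetic, Hessians of nullity at most $\nu$ require exactly $N_\nu=n+(n-1)+\dots+(n-\nu)$ formulas. Thus, admitting a single zero eigenvalue raises the count from $n$ to $2n-1$.
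- With at most $D$ powers of ① in each formula, the exact count is $\max\{n,\lceil N_\nu/D\rceil\}$. Grossone divides the number of cases by $D$, up to rounding, until $n$ cases remain.
- If the Hessian is nonsingular, or the Krylov space of the gradient has dimension $n$, the count is $n$ with or without grossone. Its advantage in this measure therefore lies outside the hypotheses of [7].

Section 2 relates the count to second-order convergence, and Sect. 3 introduces formulas with grossone. Section 4 constructs the shortest lists. Section 5 proves the lower bounds and states the main theorem. An example is given in Sect. 6, and Sect. 7 concludes.

Throughout, $A$ is a real symmetric $n\times n$ matrix and $A_k$ is its leading $k\times k$ block. The adjugate and the pseudoinverse are $\operatorname{adj}(A)$ and $A^+$. We write $e_k$ for the $k$th unit vector and identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$.

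## 2 Negative Curvature Directions and the Count of Cases

At the iterate $x_s$, put $A^{(s)}=\nabla^2f(x_s)$ and $b^{(s)}=-\nabla f(x_s)$. The following requirement on the directions $d^{(s)}$ comes from [2] and is the one adopted in [7].

**Assumption 2.1** The sequence $\{d^{(s)}\}$ is bounded, and

(a) $(b^{(s)})^Td^{(s)}\ge0$ and $(d^{(s)})^TA^{(s)}d^{(s)}\le0$;

(b) $(d^{(s)})^TA^{(s)}d^{(s)}\to0$ implies $\min\{0,\lambda_{\min}[A^{(s)}]\}\to0$.

For $0\le\nu\le n-1$, let $\mathcal N_\nu$ be the set of matrices $A$ that have a negative eigenvalue and satisfy $\dim\ker A\le\nu$. Set
$$N_\nu=\sum_{j=0}^{\nu}(n-j)=\frac{(\nu+1)(2n-\nu)}2 .\tag{1}$$

**Definition 2.1** A *real formula* is a polynomial map $(A,b)\mapsto y\in\mathbb R^n$. It *serves* the pair $(A,b)$ if $y^TAy<0$. A finite list of formulas is *complete* for a set of pairs if each pair is served by some member. It is complete for $\mathcal N_\nu$ if this holds for all pairs with $A\in\mathcal N_\nu$.

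We ignore nonzero scalar factors, including the sign needed in (a). Rational formulas are therefore covered, since clearing a denominator does not change the sign of the curvature.

Consider a program that uses the four arithmetic operations and two-way branchings. Each leaf of its computation tree returns a rational formula, so a correct program yields a complete list. Conversely, a complete list of $F$ formulas can be searched with $F-1$ branchings. The least size of a complete list is thus one more than the least number of branching nodes, which is the quantity studied in [10].

**Lemma 2.1** *(i) If a rule $d=d(A,b)$ satisfies Assumption 2.1 along the constant sequence $(A,b)$, with $A\in\mathcal N_\nu$, then $d^TAd<0$.*

*(ii) Let a list of real formulas be complete for $\mathcal N_\nu$. Choose the member with least value of $y^TAy$, with the sign required by (a), and choose $0$ if no value is negative. This rule satisfies Assumption 2.1 along every bounded sequence of pairs whose limit matrices have nullity at most $\nu$.*

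*Proof* Part (i) is immediate from (a) and (b). In (ii), boundedness and (a) are clear. If (b) failed, a subsequence would converge to a pair $(A,b)$ with $A\in\mathcal N_\nu$. Some member serves this pair. By continuity its curvature stays bounded away from zero, and negative, along a tail of the subsequence. This is a contradiction. □

## 3 Formulas with Grossone

We need only finite sums $\sum_a c_a①^{p_a}$, with real coefficients and real exponents. They are added and multiplied in the usual way. The sign of a nonzero sum is that of the coefficient of its highest power. This is also its sign when ① is replaced by any sufficiently large real number, so nothing below depends on foundational questions about ①.

**Definition 3.1** A *formula with at most $D$ digits* is an expression
$$d(A,b)=\sum_{a=1}^{D}①^{p_a}\,y_a(A,b),$$
where $p_1>\dots>p_D$ are fixed real numbers and the *digits* $y_a$ are real formulas. It serves $(A,b)$ if $d^TAd<0$. Completeness is defined as before.

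Rational digits are again covered, by clearing a common denominator.

Subcase (IV) of [7, Prop. 5.1] obtains negative curvature from a combination of a vector $p$ and $Ap$. The idea goes back to Luenberger's hyperbolic pairs [15]. The coefficient in [7] involves a square root, and we use the following polynomial substitute:
$$\pi(v)=\|Av\|^2(\mu I-A)v,\qquad \mu=1+\operatorname{tr}A^2 .$$

**Lemma 3.1** *If $Av=0$, then $\pi(v)=0$. If $Av\ne0$ and $v^TAv\le0$, then $\pi(v)^TA\pi(v)<0$.*

*Proof* The first claim is clear. For the second, $\|A\|<\mu$, and so
$$\big((\mu I-A)v\big)^TA\big((\mu I-A)v\big)=\mu^2v^TAv-(Av)^T(2\mu I-A)(Av)<0 .\qquad\square$$

**Lemma 3.2** *A complete list of $F$ formulas, each with at most $D$ digits, yields a complete list of at most $FD$ real formulas for the same set of pairs.*

*Proof* Suppose that $d$ serves $(A,b)$, and let $a$ be the first index with $Ay_a\ne0$. Then $d^TAd$ equals $①^{2p_a}y_a^TAy_a$ plus lower powers. Hence $y_a^TAy_a\le0$, and $\pi(y_a)$ serves $(A,b)$. The formulas $\pi(y)$, where $y$ runs over all digits, form the required list. □

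## 4 The Directions We Need

We shift the matrix by $\sigma=①^{-1}$, as is customary in symbolic perturbation [16]. For $1\le k\le n$, define
$$\chi_k(\sigma)=\det(A_k+\sigma I),\qquad w_k(\sigma)=\operatorname{adj}(A_k+\sigma I)e_k=\sum_{j=0}^{k-1}\sigma^jw_{k,j},$$
with $\chi_0=1$. We arrange the coefficients in a diagram with rows $j$ and columns $c$:
$$\Lambda=\{(j,c):\ 0\le j\le\nu,\ 1\le c\le n-j\},\qquad v_{j,c}=w_{j+c,\,j}.$$
The diagram has $N_\nu$ cells, and each $v_{j,c}$ is a real formula independent of $b$.

**Lemma 4.1** *For every $A\in\mathcal N_\nu$ there is a cell $(j,c)\in\Lambda$ such that*

*(i) $v_{j,c}^TAv_{j,c}\le0$ and $Av_{j,c}\ne0$;*

*(ii) $Av_{j',c'}=0$ for every $(j',c')\in\Lambda$ with $j'<j$ and $c'\ge c$.*

*Proof* Call $x$ *useful* if $x^TAx\le0$ and $Ax\neq0$. Let $k$ be the least index for which $\mathbb R^k$ contains a useful vector $x$. By minimality, $A_{k-1}\succeq0$ and $Z=\ker A_{k-1}$ is contained in $\ker A$. Put $j=\dim Z$ and $c=k-j$. Then $(j,c)\in\Lambda$, and $A_{k-1}$ has rank $c-1$.

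Let $a\in\mathbb R^{k-1}$ be the part of the last column of $A_k$ above the diagonal. We have
$$w_k(\sigma)=\chi_{k-1}(\sigma)\begin{pmatrix}-(A_{k-1}+\sigma I)^{-1}a\\1\end{pmatrix}.$$
Since $Z\subseteq\ker A$, the vector $a$ is orthogonal to $Z$. Moreover, the lowest term of $\chi_{k-1}$ is $\kappa\sigma^j$ with $\kappa>0$. Therefore $v_{j,c}=\kappa y$, where $y=e_k-A_{k-1}^+a$.

The vector $y$ is $A$-conjugate to $\mathbb R^{k-1}$. Write $x=\alpha y+x'$ with $x'\in\mathbb R^{k-1}$. By minimality $\alpha\ne0$. From
$$0\ge x^TAx=\alpha^2y^TAy+x'^TAx'$$
we get $y^TAy\le0$. If $Ay$ were zero, then $x'$ would be useful. This proves (i).

For (ii), put $k'=j'+c'$ and distinguish two cases.

(I) Suppose that $k'\ge k$. Then $A_{k'}$ is the orthogonal direct sum of the zero map on $Z$ and a map on the complement of $Z$. That complement contains $e_{k'}$. Hence $w_{k'}(\sigma)$ is divisible by $\sigma^j$, and $v_{j',c'}=0$.

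(II) Suppose that $k'<k$. Then $A_{k'}\succeq0$, its kernel lies in $\ker A$, and its rank is at most $c-1\le c'-1$. Its nullity $z$ is thus at least $j'+1$. The lowest term of $\operatorname{adj}(A_{k'}+\sigma I)$ is a multiple of $\sigma^{z-1}$ times the orthogonal projector onto $\ker A_{k'}$. Since $j'\le z-1$, the vector $v_{j',c'}$ lies in this kernel. □

Property (ii) tells us which vectors can share a formula. Call a subset of $\Lambda$ a *strip* if it has at most one cell in each row and its column indices do not increase with the row index. The next lemma is an instance of the classical existence theorem for tableaux with prescribed content [17, Chap. I]. We include a short proof.

**Lemma 4.2** *If $F\ge n$, then $\Lambda$ can be partitioned into $F$ strips, possibly empty, each with at most $\lceil N_\nu/F\rceil$ cells.*

*Proof* Label the cells cyclically with $1,\dots,F$, one row after another. No label is repeated within a row, and each label is used at most $\lceil N_\nu/F\rceil$ times.

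For $0\le i\le F$, let $a^{(i)}_j$ be the number of cells in row $j$ with label at most $i$. Let $\rho^{(i)}$ be the nonincreasing rearrangement of the vector $a^{(i)}$. The entrywise inequalities $a^{(i-1)}\le a^{(i)}\le a^{(i-1)}+1$ are preserved by rearrangement. Also $\rho^{(0)}=0$ and $\rho^{(F)}=(n,\dots,n-\nu)$. It follows that the sets
$$S_i=\{(j,\rho^{(i)}_j):\ \rho_j^{(i)}>\rho_j^{(i-1)}\},\qquad 1\le i\le F,$$
are strips and partition $\Lambda$. The size of $S_i$ is the number of times the label $i$ was used. □

**Proposition 4.1** *Let $F=\max\{n,\lceil N_\nu/D\rceil\}$, and let $S_1,\dots,S_F$ be the strips of Lemma 4.2. The formulas*
$$d_i=\sum_{(j,c)\in S_i}①^{-j}\,\pi(v_{j,c}),\qquad 1\le i\le F,\tag{2}$$
*have at most $D$ digits and are complete for $\mathcal N_\nu$. Moreover, for each $A\in\mathcal N_\nu$, the first nonzero digit of some $d_i$ is a real direction of negative curvature.*

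*Proof* We have $\lceil N_\nu/F\rceil\le D$. Given $A$, let $S_i$ contain the cell $(j,c)$ of Lemma 4.1. By Lemmas 3.1 and 4.1, the digits of $d_i$ from earlier rows vanish, and $\pi(v_{j,c})$ has negative curvature. Its curvature is the leading coefficient of $d_i^TAd_i$. □

**Observation 4.1** Suppose that $n$ Lanczos steps give $A=QTQ^T$, where $Q$ is orthogonal and $T$ is tridiagonal with off-diagonal entries $\beta_k$. We may evaluate the formulas at $T$ and multiply by $Q$. In that case
$$w_{k+1}(\sigma)=\chi_k(\sigma)e_{k+1}-\beta_kw_k(\sigma).$$
Truncated after $\sigma^\nu$, this is a division-free recurrence on $\nu+1$ vectors. Lemma 2.1(ii) applies to the real formulas $\pi(v_{j,c})$ evaluated at $T$, even if some $\beta_k$ tend to zero along the outer iterations.

Call $(A,b)$ *cyclic* if $b,Ab,\dots,A^{n-1}b$ are linearly independent. For such pairs the CG directions suffice.

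**Proposition 4.2** *There is a list of $n$ real formulas that is complete for the cyclic pairs in which $A$ has a negative eigenvalue.*

*Proof* Let $R_k=(b,Ab,\dots,A^{k-1}b)$ and $\Delta_k=\det(R_k^TAR_k)$, with $\Delta_0=1$. Put
$$p_k=R_k\operatorname{adj}(R_k^TAR_k)e_k .$$
Until CG breaks down, these are its search directions up to scaling. We claim that $\pi(p_1),\dots,\pi(p_n)$ is complete.

By Sylvester's criterion there is a first $k$ with $\Delta_k\le0$. Then $p_k^TAp_k=\Delta_{k-1}\Delta_k\le0$, and the coefficient of $A^{k-1}b$ in $p_k$ is $\Delta_{k-1}>0$. If $k<n$, linear independence gives $Ap_k\ne0$. If $k=n$, then $\Delta_n<0$, since $\Delta_n=0$ would imply $A\succeq0$. So $Ap_n\ne0$ in this case too. Lemma 3.1 completes the proof. □

## 5 Lower Bounds

We begin with a bound that does not depend on the number of digits. Its proof is a form of the standard argument that an orthant needs $n$ inequalities [18,19].

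**Lemma 5.1** *Fix $b$. Suppose that a list of formulas, with any numbers of digits, serves $(A,b)$ whenever $A$ is diagonal with distinct nonzero entries, exactly one of them negative. Then the list has at least $n$ members.*

*Proof* Restrict all formulas to $A=\operatorname{diag}(t_1,\dots,t_n)$, and discard those that vanish identically. For each remaining formula $d$, let $y$ be its first digit that is not identically zero. Write $y^{(l)}$ for the $l$th entry of $y$, and put $P(t)=\sum_lt_l\,y^{(l)}(t)^2$.

Choose an integer $q\ge2$ larger than the degrees of all these summands, and let $|t_l|=h^{q^l}$. Distinct monomials then have distinct orders in $h$. In a nonzero summand, the term of least order is a positive constant times $t_l$ times the square of a monomial. By parity, these terms are different for different $l$.

For small $h>0$, therefore, $P(t)$ is nonzero and has the sign of one entry $t_l$, where $l$ depends only on $d$. This is also the sign of $d^TAd$. Each formula thus serves at most one of the $n$ sign patterns with a single negative entry. □

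### 5.1 A Field with Several Infinitesimal Units

For the second bound we need a field in which infinitesimals can change sign independently and systems of odd degree can be solved.

Let $\mathbb Z_{(2)}$ be the group of rational numbers with odd denominator. Order $\Gamma=\mathbb Z_{(2)}^{\nu+1}$ lexicographically. Let $K$ be the field of Hahn series
$$\sum_{\gamma\in\Gamma}a_\gamma\,t_0^{\gamma_0}\cdots t_\nu^{\gamma_\nu},\qquad a_\gamma\in\mathbb R,$$
with well-ordered support. The valuation $\operatorname{val}x$ is the least exponent occurring in $x$, and $\operatorname{val}0=\infty$. We write $x=O(y)$ if $\operatorname{val}x\ge\operatorname{val}y$.

Each $t_m$ is infinitesimal, and $t_l=O(t_m)$ for $l\le m$. No power of $t_m$ is $O(t_{m-1})$. We use three further properties.

**(K1)** For each $m$, the field has an ordering in which $t_m<0$ and $t_l>0$ for $l\ne m$. In this ordering, $|x|\le C|y|$ with real $C$ implies $x=O(y)$. To define it, give a series with leading term $a_\gamma t^\gamma$ the sign of $(-1)^{\gamma_m}a_\gamma$. This is well defined because $\gamma_m$ has odd denominator.

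**(K2)** The valuation of a sum of squares is the least valuation of its summands. Such a sum is a square, by the binomial series. Hence every nonzero vector in $K^n$ can be normalized, and the entries of a unit vector are $O(1)$.

**(K3)** Every finite extension of $K$ has degree a power of two. Indeed, $K$ is henselian with residue characteristic zero, so this degree is the product of the residue degree and the ramification index [20]. The former is $1$ or $2$. The latter is the order of a finite subgroup of the $2$-group $(\mathbb Q/\mathbb Z_{(2)})^{\nu+1}$.

The next lemma follows Behrend's algebraic approach to theorems of Borsuk–Ulam type [21].

**Lemma 5.2** *For each $0\le m\le\nu$, let $n-m-1$ polynomials over $K$ in the entries of $u_0,\dots,u_\nu$ be given. Suppose that they are odd in $u_m$ and even in every other $u_l$. Then all these polynomials have a common zero at which $u_0,\dots,u_\nu\in K^n$ are orthonormal.*

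*Proof* Multiply monomials by powers of the $u_l^Tu_l$ to make each polynomial homogeneous in each $u_l$. This preserves the parities and the values at unit vectors. Add the equations $u_l^Tu_m=0$ for $l<m$. We now have $(\nu+1)(n-1)$ equations on $(\mathbb P^{n-1}_K)^{\nu+1}$, a variety of that same dimension.

Modulo two, their Bézout number is the coefficient of $\prod_mx_m^{n-1}$ in
$$\prod_{l<m}(x_l+x_m)\prod_{m=0}^\nu x_m^{n-m-1}.$$
This is the coefficient of $\prod_mx_m^m$ in $\prod_{l<m}(x_l+x_m)$, which equals $1$.

The common zero set supports a zero-cycle whose degree is the Bézout number, whether or not the intersection is proper [22, Sects. 2.3–2.5]. It therefore contains a closed point of odd degree. By (K3) this point is defined over $K$, and by (K2) its vectors can be normalized. □

### 5.2 The Exact Count

The idea is to turn small eigenvalues into zero eigenvalues one at a time. We choose the eigenvectors so that, at the $m$th stage, $n-m$ further formulas nearly fall into the kernel. Sizes in $K$ do not depend on the signs of the $t_m$, so those formulas are of no use at later stages.

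**Proposition 5.1** *Fix $b$. If the real formulas $y_1,\dots,y_N$ serve $(A,b)$ for every $A\in\mathcal N_\nu$, in the sense that each such pair is served by one of them, then $N\ge N_\nu$.*

*Proof* For orthonormal vectors $u_0,\dots,u_\nu$, scalars $t_0,\dots,t_\nu$ and $0\le m\le\nu$, define
$$H_m=I-\sum_{l=0}^{\nu}u_lu_l^T+\sum_{l=m}^{\nu}t_l^3\,u_lu_l^T,$$
$$y_{im}=y_i(H_m,b),\qquad \xi_{im}=u_m^Ty_{im},\qquad g_{im}=\|H_my_{im}\|^2 .$$
As a polynomial, $g_{im}$ is even in every $u_l$. The polynomial $\xi_{im}$ is odd in $u_m$ and even in the other $u_l$. Writing $H_m=G_m+t_m^3u_mu_m^T$, we have $G_mu_m=0$ and
$$g_{im}=\|G_my_{im}\|^2+t_m^6\xi_{im}^2 .\tag{3}$$

*Step 1: a quantitative form of completeness.* We first work over $\mathbb R$. Consider the compact semialgebraic set on which the $u_l$ are orthonormal, $-1\le t_m\le0$, and $0\le t_l\le1$ for $l>m$. On it, put
$$\Phi_m=\max\{0,\,-y_{1m}^TH_my_{1m},\dots,-y_{Nm}^TH_my_{Nm}\}.$$
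If $t_m\cdots t_\nu\ne0$, then $H_m$ has nullity $m$ and a negative eigenvalue, so $\Phi_m>0$.

We use Łojasiewicz's inequality [23, Cor. 2.6.7]: if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|^L\le C|\phi|$ for some integer $L\ge1$ and some $C>0$. Thus $|t_m\cdots t_\nu|^L\le C\Phi_m$, where $L$ and $C$ can be taken independent of $m$.

Let $t_m\cdots t_\nu\neq0$, and let $i$ attain the maximum. Then
$$0<\Phi_m=|t_m|^3\xi_{im}^2-y_{im}^TG_my_{im},\qquad 0\preceq G_m\preceq I .$$
In particular $\|G_my_{im}\|^2\le|t_m|^3\xi_{im}^2$. Together with (3), this gives
$$|t_m\cdots t_\nu|^L\le C\xi_{im}^2,\qquad g_{im}\le2|t_m|^3\xi_{im}^2 .\tag{4}$$

*Step 2: passage to $K$.* The assertion that (4) holds for some $i$, under the stated conditions on $u$ and $t$, is a universal first-order sentence. By the Tarski–Seidenberg principle [23, Chap. 5], it holds in every real closed field containing $\mathbb R$. Hence it holds in every ordered field containing $\mathbb R$.

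From now on the $t_l$ are the infinitesimal units of $K$. For each $m$, apply the assertion in the ordering given by (K1), and put $M=(\nu+1)L$. By (K2), $\xi_{im}=O(1)$. We conclude that, for every orthonormal system over $K$ and every $m$, some index $i$ satisfies
$$t_m^M=O(\xi_{im}),\qquad g_{im}=O(t_m^3).\tag{5}$$
These relations no longer refer to an ordering.

*Step 3: choice of the eigenvectors.* Define
$$\omega_{im}=\frac{t_m^2}{t_m^2+g_{im}},\qquad z_{im}=\omega_{im}^M\,\xi_{im}.$$
By (K2), the denominators are nonzero and $\omega_{im}=O(1)$. Consider the equations
$$\sum_{i=1}^Ni^{\,r}z_{im}=0,\qquad 0\le r\le n-m-2,\quad 0\le m\le\nu .\tag{6}$$
The denominators are even in every $u_l$. After they are cleared, Lemma 5.2 applies. Fix an orthonormal solution of (6) over $K$.

*Step 4: each stage uses $n-m$ formulas.* Let $I_m$ be the set of indices $i$ for which $z_{im}$ has least valuation. An index satisfying (5) has $\operatorname{val}\omega_{im}=0$, and so $t_m^M=O(z_{im})$ for that index. Hence
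$$t_m^M=O(z_{im})\qquad\text{for all } i\in I_m .\tag{7}$$

Divide (6) by one of the $z_{im}$ with $i\in I_m$, and take constant terms. We obtain a nonzero real vector, with support $I_m$, that solves $n-m-1$ Vandermonde equations. Any $n-m-1$ or fewer columns of that system are linearly independent. Therefore $|I_m|\ge n-m$.

*Step 5: the stages use different formulas.* Let $i\in I_m$. Since $\omega_{im}$ and $\xi_{im}$ are both $O(1)$, relation (7) gives $t_m=O(\omega_{im})$ and $t_m^M=O(\xi_{im})$. The first relation implies $t_m^2+g_{im}=O(t_m)$. Combining the second with (3) and (K2), we obtain
$$g_{im}=O(t_m),\qquad t_m^{2M+6}=O(g_{im}).\tag{8}$$

Suppose that $i$ also belongs to $I_l$, with $l<m$. The entries of $H_l$ and $H_m$ are $O(1)$, and those of $H_l-H_m$ are $O(t_{m-1})$. The map $A\mapsto\|Ay_i(A,b)\|^2$ is a real polynomial, so $g_{il}-g_{im}=O(t_{m-1})$.

By (8) at stage $l$, we have $g_{il}=O(t_l)=O(t_{m-1})$. Thus $g_{im}=O(t_{m-1})$. Now (8) at stage $m$ gives $t_m^{2M+6}=O(t_{m-1})$, which is false.

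The sets $I_0,\dots,I_\nu$ are therefore disjoint, and $N\ge\sum_m(n-m)=N_\nu$. □

**Theorem 5.1** *Let $0\le\nu\le n-1$ and $D\ge1$, and consider formulas with at most $D$ digits in the sense of Definition 3.1.*

*(i) The least size of a list that is complete for $\mathcal N_\nu$ is*
$$\max\Big\{n,\ \Big\lceil\frac{(\nu+1)(2n-\nu)}{2D}\Big\rceil\Big\}.$$
*The value is the same if $b$ is fixed, for instance at $b=0$.*

*(ii) The least size of a list that is complete for the cyclic pairs in which $A$ has a negative eigenvalue is $n$. The value is the same if $A$ is also required to be nonsingular.*

*Proof* In (i), Proposition 4.1 gives the upper bound. A complete list of size $F$ has $F\ge n$ by Lemma 5.1. It has $FD\ge N_\nu$ by Lemma 3.2 and Proposition 5.1. Both lower bounds use only one value of $b$.

In (ii), Proposition 4.2 gives the upper bound. For the lower bound, apply Lemma 5.1 with $b=(1,\dots,1)^T$. The diagonal matrices in that lemma are nonsingular and form cyclic pairs with this $b$. □

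**Observation 5.1** The minimum of $n$ cases is reached exactly when $D\ge\nu+1-\nu(\nu+1)/(2n)$. In the large-scale range $\nu(\nu+1)<2n$, this means $D\ge\nu+1$. Each admitted zero eigenvalue then costs one further digit.

**Observation 5.2** Some algebraic restriction on the formulas is essential. Let $A_-$ be the negative part of $A$, obtained by replacing its positive eigenvalues by zero. The $n$ continuous maps $A\mapsto A_-e_i$ have curvatures that sum to $\operatorname{tr}A_-^3$. One of them therefore serves every matrix with a negative eigenvalue. No argument based on continuity alone can prove Proposition 5.1 for $\nu\ge1$.

## 6 An Example

Table 1 lists some values given by Theorem 5.1(i).

**Table 1** Least number of formulas, for $n\ge4$

| Nullity at most | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| $0$ | $n$ | $n$ | $n$ |
| $1$ | $2n-1$ | $n$ | $n$ |
| $2$ | $3n-3$ | $\lceil(3n-3)/2\rceil$ | $n$ |
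| $3$ | $4n-6$ | $2n-3$ | $\lceil(4n-6)/3\rceil$ |

To see the construction at work, take $n=3$, $\nu=1$ and $A=(a_{kl})$. The five vectors of the diagram are
$$v_{0,1}=e_1,\qquad v_{0,2}=(-a_{12},\,a_{11},\,0)^T,\qquad v_{0,3}=\operatorname{adj}(A)e_3,$$
$$v_{1,1}=e_2,\qquad v_{1,2}=(-a_{13},\,-a_{23},\,a_{11}+a_{22})^T .$$
Their images under $\pi$ form a complete list for $\mathcal N_1$, and no four real formulas do. With two digits, (2) gives the three formulas
$$d_1=\pi(v_{0,1})+①^{-1}\pi(v_{1,1}),\qquad d_2=\pi(v_{0,2})+①^{-1}\pi(v_{1,2}),\qquad d_3=\pi(v_{0,3}).$$

The finite parts of these formulas suffice for nonsingular matrices. At $A=\operatorname{diag}(0,1,-1)$, all three finite parts vanish. The infinitesimal digit then takes over: $d_2=4①^{-1}e_3$, and $d_2^TAd_2=-16①^{-2}<0$.

## 7 Conclusions

We have determined the least number of rational formulas for a negative curvature direction, for every dimension, every bound on the nullity and every bound on the number of grossdigits. Grossone does reduce the number of cases when the Hessian may be singular and the gradient need not be cyclic. It cannot reduce the total number of vector coefficients below $N_\nu$.

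These results concern exact arithmetic. We make no claim about the numerical stability of (2), or about the ratio of its curvature to the least eigenvalue. Two questions remain open here. One is the least number of formulas when the input is restricted to tridiagonal matrices. The other is which unequal distributions of digits among the formulas are feasible.
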